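# THE DIRICHLET LABELING PROCESS IN GROWING DIMENSION: MICROCLUSTERS AND RE-ENTRANT INCONSISTENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider Dirichlet process mixtures for $n$ curves observed at $m$ locations, when $\log n$ is proportional to $m$. For a class of models that includes the Dirichlet labeling process and the conjugate normal location mixture, we determine the log marginal likelihood exactly to first order. It is given by an infimum, over an integer $s$, of information-constrained transport problems among $s$ curves, and the minimizing $s$ is the size of the posterior clusters. For normal data, the posterior passes through infinitely many phases, in each of which almost all observations lie in clusters of one fixed size. For the labeling process, the posterior of the canonical curves and the noise level is consistent once $\log n$ reaches the mutual information between a curve and its labels, and is inconsistent just below that point. If the base measure is correct, it is also consistent when $(\log n)/m$ is small. Thus, collecting more curves can destroy consistency before restoring it.

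*Key words and phrases:* Clustering, Dirichlet process mixtures, functional data, marginal likelihood, phase transition, posterior consistency.

## 1. Introduction

Dirichlet process (DP) mixtures (Ferguson (1973); Lo (1984)) are routinely fitted to observations with many coordinates, such as curves and images. In the hybrid model of Petrone, Guindani, and Gelfand (2009), each curve is assembled from pieces of $k$ canonical curves. Nguyen and Gelfand (2011) isolated the prior that allocates the pieces, the Dirichlet labeling process. They proved consistency for the density of a curve at a fixed number $m$ of locations, under a condition that makes $k^m$ small relative to the sample size $n$, and left open what happens when $m$ grows.

Their condition points to the relevant scale. The number of hybrid curves is exponential in $m$, so the posterior should be governed by $R=(\log n)/m$. We ask how it clusters the curves, and whether it recovers the canonical curves, for a given $R\in(0,\infty)$.

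We make three contributions. First, we prove a variational formula for the marginal likelihood of a DP mixture with normal kernel, for every such $R$ (Theorem 2). The formula allows dependence across locations and does not assume that the model is correct. It also identifies the sizes of the posterior clusters. Second, we solve the variational problem for normal data and a normal base measure (Theorem 3). As $R$ increases, the posterior moves from singletons through an infinite sequence of phases, each with about $n/s$ clusters of exactly $s$ observations. Third, we apply the formula to the labeling process (Theorem 5). The sample size beyond which the canonical curves and noise level are recovered is $e^{mI}$, where $I<\log k$ is the mutual information per location. Just below it the posterior is inconsistent, even when the labels are drawn from the base measure itself. For that same model, much smaller samples give a consistent posterior.

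Most theory for DP mixtures holds the dimension fixed. See Ghosal, Ghosh, and Ramamoorthi (1999) and Shen, Tokdar, and Ghosal (2013) for densities, Nguyen (2013) for mixing measures, and Miller and Harrison (2014) and Ascolani (2026) for clusters. Closest to our work is that of Chandra, Canale, and Dunson (2023). They hold $n$ fixed, let the dimension grow, and give conditions under which the posterior selects one cluster or $n$ singletons. These two bodies of work correspond to $R=\infty$ and $R=0$. The phases found here lie between them.

Several ideas come from other fields. That about $e^{mI}$ components are needed to imitate a mixture is the theme of Wyner (1975) and Han and Verdú (1993), so the value of the threshold is natural. Kobayashi and Watanabe (2017) relate the DP-means algorithm to rate–distortion theory, and Bai, Wu, and Özgür (2023) study transport between two marginals under an information constraint. Our main proof uses planting (Achlioptas and Coja-Oghlan (2008)), applied to one cluster at a time in the spirit of the cavity scheme of Aizenman, Sims, and Starr (2003).

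Section 2 sets out the model and the assumptions. Section 3 gives the variational formula and the normal example. Section 4 treats consistency for the labeling process, and Section 5 concludes. The proofs are in the Appendix.

## 2. Formalizing the Model

We index the locations by $t=1,\ldots,m$. The data $Y_1,\ldots,Y_n$ are i.i.d. from a law $P$ on $\mathbb R^m$, and are analyzed with the model
$$Y_i\mid U_i\sim N_m(U_i,\tau^2I_m),\qquad U_i\mid G\overset{i.i.d.}{\sim}G,\qquad G\sim DP(\alpha Q).\tag{2.1}$$
All of $n,P,Q,\alpha,\tau$ may depend on $m$. Throughout,
$$m\to\infty,\qquad (\log n)/m\to R\in(0,\infty).\tag{2.2}$$

The Pólya urn generates a partition $\mathcal P$ of $\{1,\ldots,n\}$, whose blocks receive independent atoms from $Q$. We call these blocks clusters. With $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$, the prior of $\mathcal P$ and the density of a cluster of size $s$ are
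$$p(\mathcal P)=\frac1{(\alpha)_n}\prod_{A\in\mathcal P}\alpha(|A|-1)!,\qquad M_s(y_1,\ldots,y_s)=\int\prod_{i=1}^sN_m(y_i\mid u,\tau^2I_m)\,Q(du).$$
The marginal likelihood is $Z_n=\sum_{\mathcal P}p(\mathcal P)\prod_{A\in\mathcal P}M_{|A|}(Y_A)$, where $Y_A=(Y_i)_{i\in A}$.

We write $\|\cdot\|$ for the Euclidean norm, $W_2$ for the associated Wasserstein distance, $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, and $\mathcal I(\cdot\,;\cdot)$ for mutual information. When the locations are divided into disjoint patches, $\mu^\circ$ denotes the product of the patch marginals of a law $\mu$. We assume the following, with constants that do not depend on $m$.

**(A1)** For some $B$, we have $\max_t\mathbb E_PY(t)^4\le B$, $\int\|u\|^2Q(du)\le Bm$, $1/B\le\tau\le B$, and $1/B\le\alpha\le n$.

**(A2)** For each $\epsilon>0$ there is $C_\epsilon$ such that $Q\{v:\|v-u\|^2\le\epsilon m\}\ge\exp\{-C_\epsilon(m+\|u\|^2)\}$ for $Q$-almost all $u$.

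**(A3)** For each $\epsilon>0$ there is $b$ such that, for all large $m$, the locations can be divided into patches of at most $b$ points with $W_2^2(P,P^\circ)\le\epsilon m$ and $e^{-\epsilon m}Q^\circ\le Q\le e^{\epsilon m}Q^\circ$.

Condition (A3) expresses weak dependence across locations. It is automatic for product measures.

**The labeling model.** Fix $k\ge2$. Canonical curves $\theta=(\theta_1,\ldots,\theta_k)$ and a label vector $L\in\{1,\ldots,k\}^m$ define the hybrid curve $U(t)=\theta_{L(t)}(t)$. In the labeling model, the label vectors are drawn from $\mathbf p\sim DP(\alpha\mathbf q)$. This is (2.1), with $Q$ the law of $U$ when $L\sim\mathbf q$. For this model we take the true curves to be
$$Y(t)=\theta^0_{L(t)}(t)+\tau_0\xi(t),\qquad L\sim\mathbf p_0,\tag{2.3}$$
with independent standard normal errors $\xi(t)$, and assume the following.

**(L1)** $|\theta^0_j(t)|\le B$ and $\theta^0_{j+1}(t)-\theta^0_j(t)\ge1/B$, and $\tau_0\in(1/B,B)$ is fixed.

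**(L2)** Under both $\mathbf p_0$ and $\mathbf q$, each value of $L(t)$ has conditional probability at least $1/B$ given the other labels.

**(L3)** For each $\epsilon>0$ there is $b$ such that, for all large $m$, there are patches of at most $b$ points for which $e^{-\epsilon m}\mathbf q^\circ\le\mathbf q\le e^{\epsilon m}\mathbf q^\circ$, and for which $\mathbf p_0$ and $\mathbf p_0^\circ$ can be coupled to disagree at no more than $\epsilon m$ locations on average.

These conditions imply (A1)–(A3), with new constants, uniformly for $1/B\le\alpha\le n$ and $(\theta,\tau)$ in
$$\Theta=[-B,B]^{km}\times[1/B,B].$$
Indeed, (L2) gives every label vector $\mathbf q$-probability at least $B^{-m}$, which yields (A2). For (A3), use the same errors with the two coupled label vectors.

The base measure $\mathbf q(\phi,k)$ of Nguyen and Gelfand (2011) is obtained by thresholding a standard Gaussian process, with correlation $e^{-\phi|x-x'|}$, at the normal quantiles of orders $j/k$. It meets our conditions.

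**Proposition 1.** *Let the locations be real numbers $x_1<\cdots<x_m$ whose gaps are bounded away from zero. For any fixed $\phi_0,\phi_L>0$, the laws $\mathbf p_0=\mathbf q(\phi_0,k)$ and $\mathbf q=\mathbf q(\phi_L,k)$ satisfy (L2), for some $B$, and (L3).*

## 3. Properties of the Posterior Partition

Let $\pi$ be an exchangeable law for $s$ curves, each having marginal $\mu$. Its total correlation is $T(\pi)=D(\pi\|\mu^{\otimes s})$. Put
$$J(\pi)=\frac1s\Big\{\log\frac n\alpha+T(\pi)-\mathbb E_\pi\log M_s\Big\}.$$
Call $\pi$ *feasible* if $\mu=P$ and $T(\pi)\le(s-1)\log n$, and define
$$\Gamma_s=\inf\{J(\pi):\pi\text{ is a feasible law for }s\text{ curves}\},\qquad\Gamma=\inf_{s\ge1}\Gamma_s.\tag{3.1}$$

Let $w_s$ be the fraction of observations in clusters of size $s$, averaged over the posterior and over the data. Write $w_{\ge S}=\sum_{s\ge S}w_s$.

**Theorem 2.** *Assume (2.2) and (A1)–(A3). There is a sequence $\epsilon_S\to0$, not depending on $m$, for which the following hold.*

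(a) $\mathbb E\,\big|n^{-1}\log Z_n+\Gamma\big|=o(m)$.

(b) *For each fixed $S\ge2$,*
$$\sum_{s<S}w_s(\Gamma_s-\Gamma)+w_{\ge S}(\Gamma_S-\Gamma)\le(\epsilon_S+o(1))\,m.$$

(c) $\Gamma_S\le\Gamma_s+\epsilon_Sm$ *whenever $s\ge S\ge2$.*

In particular, suppose one size $s^*$ satisfies $\Gamma_s\ge\Gamma_{s^*}+cm$ for some $c>0$ and all $s\ne s^*$. Then (b) gives $w_{s^*}\to1$, so almost every observation lies in a cluster with exactly $s^*$ members.

**Remark.** (1) The terms of (3.1) have a simple reading. The prior charges $\log(n/\alpha)$ for each cluster. A given curve belongs to about $n^{s-1}$ groups of size $s$, and a fraction of about $e^{-T(\pi)}$ of these resemble a draw from $\pi$ by chance. Feasibility says that such groups exist. The observations are independent, but the posterior can create dependence within clusters by selecting their members.

(2) If $P$ has finite differential entropy $h$, then
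$$F_s:=\Gamma_s-h=\frac1s\inf_{\pi\text{ feasible}}\Big\{\log\frac n\alpha+D(\pi\|M_s)\Big\}.\tag{3.2}$$

**The normal mixture.** Fix $\alpha>0$ and $r\in(0,1)$, and take
$$P=N_m(0,I_m),\qquad Q=N_m(0,rI_m),\qquad\tau^2=1-r.\tag{3.3}$$
The data have no clusters, and the base measure is their exact mixing distribution. The mutual information per location between an atom and its observation is $I=-\frac12\log(1-r)$.

For $s\ge2$, let $\rho_s(R)\in(0,1)$ solve
$$t_s(\rho):=-\tfrac12\log\big[\{1+(s-1)\rho\}(1-\rho)^{s-1}\big]=(s-1)R.$$
With $g(x)=x-1-\log x$ and $\rho=\min\{r,\rho_s(R)\}$, put $f_1(R)=R$ and
$$f_s(R)=\frac Rs+\frac1{2s}\,g\Big(\frac{1+(s-1)\rho}{1+(s-1)r}\Big)+\frac{s-1}{2s}\,g\Big(\frac{1-\rho}{1-r}\Big).\tag{3.4}$$

**Theorem 3.** *Assume (2.2) and (3.3).*

(a) $-(nm)^{-1}\log Z_n\to\frac12\log(2\pi e)+\inf_sf_s(R)$ *in probability.*

(b) *There are points $0=R_0<R_1<R_2<\cdots$, increasing to $I$, such that on each interval $(R_j,R_{j+1})$ the minimizer $s(R)$ of $f_s(R)$ exists, is unique, and is constant. On these intervals, $w_{s(R)}\to1$. Moreover, $s(R)=1$ on $(0,R_1)$, and*
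$$(I-R)\log s(R)\to I\qquad\text{as }R\uparrow I.$$

(c) *Every positive integer equals $s(R)$ for some $r$ and $R$.*

(d) *If $R\ge I$, then $w_s\to0$ for every $s$.*

The number of clusters is therefore $n/s(R)+o_P(n)$ in case (b), and $o_P(n)$ in case (d). For illustration, take $r=1/2$, so that $I\approx0.347$. Evaluating (3.4) numerically, pairs replace singletons at $R\approx0.042$, and triples replace pairs at $R\approx0.068$.

## 4. Posterior Consistency

We return to the labeling model and give $(\theta,\tau)$ a prior, independent of the labels.

**(L4)** The prior is supported on $\Theta$. For each $\epsilon>0$, the sup-norm balls of radius $\epsilon$ centered in $\Theta$ have prior mass $e^{-o(nm)}$, uniformly in the center.

For example, $\tau$ may have any fixed prior with support $[1/B,B]$. The curves may have centered Gaussian priors, truncated to $[-B,B]^m$, with bounded variances and with covariance eigenvalues bounded away from zero.

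The variational formula locates the posterior of $(\theta,\tau)$ for every $R$.

**Proposition 4.** *Assume (2.2), (2.3), (L1)–(L4), and $1/B\le\alpha\le n$. Then*
$$\sup_{\Theta}\big|n^{-1}\log Z_n(\theta,\tau)+\Gamma(\theta,\tau)\big|=o_P(m).$$
*The integral of $Z_n$ against the prior is $\exp\{-n\inf_\Theta\Gamma+o_P(nm)\}$. For every $\epsilon>0$, the posterior probability that $\Gamma(\theta,\tau)\le\inf_\Theta\Gamma+\epsilon m$ tends to one in probability.*

To remove label switching, let $\theta_{(1)}(t)\le\cdots\le\theta_{(k)}(t)$ be the ordered values at $t$, and put
$$d(\theta)=\frac1m\sum_{t=1}^m\max_j\big|\theta_{(j)}(t)-\theta^0_j(t)\big|.$$
We say that an event holds *a posteriori* if its posterior probability tends to one in probability. The posterior is *consistent* if $d(\theta)+|\tau-\tau_0|\le\epsilon$ a posteriori, for every $\epsilon>0$.

We assume that, under (2.3), the limit
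$$I=\lim_{m\to\infty}\mathcal I(L;Y)/m$$
exists. This can always be arranged along a subsequence.

**Theorem 5.** *Assume (2.2), (2.3), and (L1)–(L4), with $\alpha$ fixed. Then $I>0$, and there are positive constants $\delta_*,R_*,c,C$, not depending on $R$, for which the following hold.*

(a) *If $R\ge I$, the posterior is consistent.*

(b) *If $\delta=I-R$ lies in $(0,\delta_*)$, the posterior is inconsistent. A posteriori,*
$$\tau\ge\tau_0e^{\delta-C\delta^2}\ge\tau_0e^{\delta/2}.$$
*If $k=2$, then also $d(\theta)\ge c\delta^2$ a posteriori.*

(c) *If $\mathbf q=\mathbf p_0$ and $R<R_*$, the posterior is consistent.*

Since the labels are observed with noise, $I<\log k$. Thus (a) needs exponentially fewer than $k^m$ curves, and it does not need a correct base measure. Part (b) shows that the threshold is sharp.

When $\mathbf q=\mathbf p_0$, all three parts apply to the same model. As $R$ increases, consistency is lost and then regained. The proof shows why. Just below the threshold, the prior makes it too costly to give every curve its own label vector. Yet the sample is too small for the curves to share label vectors while keeping residuals of size $\tau_0$. The posterior shares them nevertheless, and attributes the lack of fit to noise.

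## 5. Conclusions

When $\log n$ is comparable to the number of locations, a DP mixture can form clusters of bounded size out of chance resemblances among the observations. Formula (3.1) says when it does so and what size it chooses. In the labeling model, the sharing of label vectors can bias parameters that are identified at every single location.

The formula also suggests a remedy. If $\alpha=n$ and $\mathbf q=\mathbf p_0$, then $F_1$ vanishes at the true parameter. Proposition 4 and inequality (A.8) below then give consistency for every $R$.

Our results are of first order. For the labeling process they concern separated locations, non-crossing canonical curves, and a fixed decay parameter. Between $R_*$ and $I-\delta_*$, Proposition 4 reduces the location of the posterior to a deterministic problem that we have not solved in closed form. We have also not shown that the sizes in Theorem 3(b) are consecutive integers.

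## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $m$ or $n$, and that may change from line to line. We use the chain rule, convexity, data processing, and Pinsker's inequality for $D$, as well as its superadditivity when the second argument is a product measure (Cover and Thomas (2006)). For the Efron–Stein and bounded differences inequalities, see Boucheron, Lugosi, and Massart (2013).

**Proof of Proposition 1.** The latent Gaussian values $\eta_1,\ldots,\eta_m$ form a Markov chain with unit variances, whose adjacent correlations lie in $[0,\bar\rho]$ for some $\bar\rho<1$. The following argument applies to any such chain.

Let $a$ and $a'$ be the correlations of $\eta_t$ with its neighbors, taken to be zero for a missing neighbor. Given the other coordinates, $\eta_t$ is normal, with variance at most one and mean
$$\mu_t=\frac{a(1-a'^2)\eta_{t-1}+a'(1-a^2)\eta_{t+1}}{1-a^2a'^2}.$$
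The two coefficients sum to $(a+a')/(1+aa')$, which is at most $\kappa=2\bar\rho/(1+\bar\rho^2)<1$.

Conditioning also on the labels truncates this normal law to an interval. The truncated law has its mode within $|\mu_t|+C$ of zero, and its mean absolute deviation from the mode is at most one. Hence $K=\max_t\mathbb E(|\eta_t|\mid L)$ satisfies $K\le\kappa K+C$. So $K\le K_0$ for a constant $K_0$, uniformly in $m$ and $L$.

Cut the chain by setting the correlation of $\eta_t$ and $\eta_{t+1}$ to zero. The ratio of the uncut and cut densities depends only on $(\eta_t,\eta_{t+1})$, and is bounded above and below on $[-4K_0,4K_0]^2$. Under either chain, this square has probability at least $1/2$ given any label vector. A cut therefore changes the probability of each label vector by at most a constant factor.

Cutting on both sides of $t$ makes $L(t)$ uniform and independent of the rest, which proves (L2). Cutting after every $b$ locations gives $C^{-m/b}\mathbf q^\circ\le\mathbf q\le C^{m/b}\mathbf q^\circ$.

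Finally, couple the uncut and cut chains by using the same innovations within each patch. At $j$ steps from the start of a patch, their difference has variance at most $2\bar\rho^{2j}$. The labels differ only if this difference exceeds $x$ in absolute value, or $\eta_t$ is within $x$ of a threshold. This has probability at most $2\bar\rho^{2j}/x^2+kx$. With $x=\bar\rho^{j/2}$ the bound is summable in $j$, so the expected number of disagreements is $O(m/b+1)$. This proves (L3). ∎

**Preliminaries for Theorem 2.** Until the end of the proof of Theorem 2, we omit the factor $(2\pi\tau^2)^{-m/2}$ from the kernel. This shifts $-n^{-1}\log Z_n$ and every $\Gamma_s$ by the same amount, and makes $M_s\le1$.

For an exchangeable $\pi$ with marginal $\mu$, let $\pi^{(j)}$ be the law of the first $j$ curves. The increments of $j\mapsto D(\pi^{(j)}\|P^{\otimes j})$ are $D(\mu\|P)+\mathcal I(Y_{j+1};Y_1,\ldots,Y_j)$, and these are nondecreasing. It follows that, for $1\le j\le s$ and $s\ge2$,
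$$D(\pi^{(j)}\|P^{\otimes j})\le\frac js\,D(\pi\|P^{\otimes s}),\qquad T(\pi^{(j)})\le\frac{j-1}{s-1}\,T(\pi).\tag{A.1}$$
Also, $T(\pi)\le D(\pi\|P^{\otimes s})$.

The first lemma uses a gradient bound of the kind in Polyanskiy and Wu (2016).

**Lemma 6.** (a) *Let $\nu$ be a law on $\mathbb R^d$ with $\int\|u\|^2d\nu\le Bd$, and let $\ell(y)=-\log\int e^{-\|y-u\|^2/2\tau^2}\nu(du)$. Then $0\le\ell(y)\le C(\|y\|^2+d)$. If $\mathbb E\|X\|^2\le Cd$ and $\mathbb E\|X-X'\|^2\le\epsilon d$ with $\epsilon\le1$, then*
$$\mathbb E|\ell(X)-\ell(X')|\le C\sqrt\epsilon\,d.$$

(b) *For $N\le n$,*
$$0\le\log Z_{N-1}\big((Y_j)_{j\ne i}\big)-\log Z_N\le C(m+\|Y_i\|^2),$$
*and $\operatorname{Var}(\log Z_N)\le Cnm^2$.*

**Proof.** The bound on $\ell$ is Jensen's inequality. The vector $\tau^2\nabla\ell(y)$ is the mean of $y-u$ after $\nu$ is reweighted by a decreasing function of $\|y-u\|$. This reweighting cannot increase the mean of $\|y-u\|$. So $\|\nabla\ell(y)\|\le C(\|y\|+\sqrt d)$, and (a) follows by Cauchy–Schwarz.

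For (b), the ratio $Z_N/Z_{N-1}$ is an average of kernel values at $Y_i$. It lies between $\alpha M_1(Y_i)/(\alpha+N-1)$ and $1$. Apply (a), and then the Efron–Stein inequality with $\mathbb E\|Y_i\|^4\le Bm^2$. ∎

Part (a) applies to $-\log M_s$ and to $-\log Z_N$. In particular, $0\le\Gamma_s\le J(P^{\otimes s})\le Cm$, uniformly in $s$.

**Lemma 7.** *For fixed $\delta>0$, $W_2^2(\mu,P)=o(m)$ uniformly over laws $\mu\le P/\delta$.*

**Proof.** Fix $\epsilon$ and take the coupling of $P$ and $P^\circ$ from (A3). Reweighting it by $d\mu/dP$ gives a law $\nu\le P^\circ/\delta$ with $W_2^2(\mu,\nu)\le\epsilon m/\delta$.

Marton's (1986) inequality states that a law $\nu$ and a product measure $P^\circ$ with at most $m$ factors can be coupled so that the expected number of differing factors is at most $\{mD(\nu\|P^\circ)/2\}^{1/2}$. Here $D(\nu\|P^\circ)\le\log(1/\delta)$, so $O(\sqrt m)$ locations differ on average. The fourth moment bound and Cauchy–Schwarz give $W_2^2(\nu,P^\circ)=O(m^{3/4})$. Use the triangle inequality, and let $\epsilon\to0$. ∎

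**Lemma 8.** *Let $\pi$ be an exchangeable law for $s$ curves, with marginal $\mu$. Suppose that $W_2^2(\mu,P)\le\epsilon m$ and $T(\pi)\le(1+\kappa)(s-1)\log n$, where $\epsilon\le1$ and $\kappa\ge0$. Under (A1) alone,*
$$\Gamma_s\le J(\pi)+C(\sqrt\epsilon+\kappa)m.$$

**Proof.** Pass the curves independently through the Markov kernel of an optimal coupling from $\mu$ to $P$. The marginals become $P$, and $T$ does not increase. By Lemma 6, $-\mathbb E\log M_s$ changes by at most $C\sqrt\epsilon\,sm$.

Now mix the resulting law with $P^{\otimes s}$, giving the latter weight $\kappa/(1+\kappa)$. By convexity the mixture is feasible, and $J$ increases by at most $C\kappa m$. ∎

**Lemma 9.** *There is a sequence $\epsilon'_S\to0$ such that, for every exchangeable law $\pi$ for $s\ge S$ curves,*
$$-\frac1S\,\mathbb E_{\pi^{(S)}}\log M_S\le-\frac1s\,\mathbb E_\pi\log M_s+\epsilon'_S\big(m+\mathbb E_\pi\|Y_1\|^2\big).$$

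**Proof.** Fix $y_1,\ldots,y_s$, and put $v=m+s^{-1}\sum_i\|y_i\|^2$. An integrand is at least its mean on a set of positive measure. So there is $u$, satisfying the bound in (A2), with
$$\frac1{2\tau^2}\sum_{i=1}^s\|y_i-u\|^2\le-\log M_s(y_1,\ldots,y_s)\le Csv.$$
In particular, $\|u\|^2\le Cv$. If $\|u'-u\|^2\le\epsilon m$ with $\epsilon\le1$, then
$$\|y_i-u'\|^2\le(1+\sqrt\epsilon)\|y_i-u\|^2+2\sqrt\epsilon\,m.$$

Restrict the integral defining $M_S(y_A)$ to such $u'$, and use (A2). The average of $-S^{-1}\log M_S(y_A)$ over the subsets $A$ of size $S$ is then at most
$$-s^{-1}\log M_s(y_1,\ldots,y_s)+C(\sqrt\epsilon+C_\epsilon/S)\,v.$$
Take expectations, and let $\epsilon$ decrease to zero slowly with $S$. ∎

**Proof of Theorem 2.** Put $\epsilon_S=C(\epsilon'_S+1/S)$, with $C$ large. If $\pi$ is feasible for $s\ge S$, then $\pi^{(S)}$ is feasible by (A.1). Further, (A.1) and Lemma 9 give $J(\pi^{(S)})\le J(\pi)+\epsilon_Sm$. This proves (c).

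We now bound $-\mathbb E\log Z_n$ from below in Steps 1 and 2, and from above in Steps 3 and 4.

*Step 1: the entropy of the posterior partition.* Draw the data $\mathbf Y=(Y_1,\ldots,Y_n)$ from $P^{\otimes n}$, and then draw $\mathcal P$ from the posterior. The joint law is invariant under permutations of the observations. So a given set of size $s$ is a cluster with probability
$$\beta_s=w_s\Big/\binom{n-1}{s-1}.$$

For $w_s>0$, let $\pi_s$ be the law of the curves in that set, given that it is a cluster. Let $\mu_s$ be its marginal, and put $D_s=D(\pi_s\|P^{\otimes s})$. Then $\sum_sw_s\mu_s=P$. Since $\pi_s\le P^{\otimes s}/\beta_s$,
$$D_s\le\log(1/\beta_s)\le(s-1)\log n+\log(1/w_s)-\log(s-1)!.\tag{A.2}$$

Write $H$ for Shannon entropy. Taking the expected logarithm of Bayes' formula gives
$$-\mathbb E\log Z_n=-H(\mathcal P\mid\mathbf Y)+\log(\alpha)_n-\sum_s\frac{nw_s}s\big\{\log\alpha+\log(s-1)!+\mathbb E_{\pi_s}\log M_s\big\}.$$

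The partition is determined by the indicators $1\{A\in\mathcal P\}$. For $|A|=s$, the conditional probability of $A\in\mathcal P$ given $Y_A$ is $\beta_s\,(d\pi_s/dP^{\otimes s})(Y_A)$. A Bernoulli variable with mean $x$ has entropy at most $x\log(e/x)$. Therefore
$$H(\mathcal P\mid\mathbf Y)\le\sum_AH\big(1\{A\in\mathcal P\}\mid Y_A\big)\le\sum_s\frac{nw_s}s\big\{1+\log(1/\beta_s)-D_s\big\}.$$

We have $\log(\alpha)_n\ge n\log n-Cn$. Also $w\log(1/w)\le sw+e^{-s}$, so that $\sum_s(w_s/s)\log(1/w_s)\le2$. Combining these facts with the second inequality of (A.2),
$$-\frac1n\mathbb E\log Z_n\ge\sum_s\frac{w_s}s\Big\{\log\frac n\alpha+D_s-\mathbb E_{\pi_s}\log M_s\Big\}-C.\tag{A.3}$$
Every term of the sum is nonnegative.

*Step 2: comparison with feasible laws.* Fix $S\ge2$ and $\delta>0$. Suppose that $s<S$ and $w_s\ge\delta$. Then $\mu_s\le P/\delta$. By (A.2), $T(\pi_s)\le(1+o(1))(s-1)\log n$; for $s=1$ both sides vanish. Lemmas 7 and 8 show that the $s$th term of (A.3) is at least $w_s\Gamma_s-o(m)$.

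Next suppose that $w=w_{\ge S}\ge\delta$. Pool the large clusters by putting
$$\bar\pi=\sum_{s\ge S}\frac{w_s}w\,\pi_s^{(S)}.$$
Its marginal is at most $P/\delta$. By convexity, (A.1), and (A.2),
$$\frac{T(\bar\pi)}S\le\sum_{s\ge S}\frac{w_s}w\frac{D_s}s\le\log n+\frac2\delta.$$
So Lemma 8 applies to $\bar\pi$, with $\epsilon=o(1)$ and $\kappa=1/(S-1)+o(1)$. The same display and Lemma 9 show that the terms of (A.3) with $s\ge S$ sum to at least $wJ(\bar\pi)-C(\epsilon'_S+1/S)m$. Here we used $\sum_sw_s\mathbb E_{\mu_s}\|Y\|^2\le Cm$.

The weights below $\delta$ contribute at most $CS\delta m$ to the right side of the next display. Letting $\delta\to0$, we obtain
$$-\frac1n\mathbb E\log Z_n\ge\sum_{s<S}w_s\Gamma_s+w_{\ge S}\Gamma_S-(\epsilon_S+o(1))\,m.\tag{A.4}$$

*Step 3: preparing a law for one cluster.* We now prove that, for each fixed $s$,
$$-n^{-1}\mathbb E\log Z_n\le\Gamma_s+o(m).\tag{A.5}$$
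Fix a small $\epsilon>0$. By (A3) and Lemmas 6 and 8, replacing $(P,Q)$ by $(P^\circ,Q^\circ)$ changes each side by at most $C\sqrt\epsilon\,m$. We may thus assume that $P$ and $Q$ are products over patches of bounded size. Take a feasible $\pi$ with $J(\pi)\le\Gamma_s+\epsilon m$, and modify it three times.

First, replace $\pi$ by the product over patches of the joint laws of the $s$ curves on each patch. This does not increase $T$. It leaves $\mathbb E\log M_s$ unchanged, because $M_s$ factors over the patches.

Second, divide $\mathbb R$ into the cell $\{|y|>K\}$ and finitely many intervals of length at most $\sqrt\epsilon$. Products of these cells partition the values of a curve on a patch. Independently for each curve and patch, redraw the value from $P$ conditioned on its cell. This preserves the marginals and does not increase $T$. The mean squared change per coordinate is at most $\epsilon+4B/K^2$, which is at most $2\epsilon$ for large $K$.

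Third, independently on each patch, replace the $s$ values by independent draws from $P$ with probability $\epsilon$.

Call the result $\pi$ again. It has marginals $P$ and independent patches. By Lemma 6 and convexity,
$$J(\pi)\le\Gamma_s+C\sqrt\epsilon\,m,\qquad T(\pi)\le(1-\epsilon)(s-1)\log n.$$

Let $\psi_j=d\pi^{(j)}/dP^{\otimes j}$. Under $\pi$, $\log\psi_j$ is a sum of independent terms, one for each patch. Each term is the log probability of a $j$-tuple of cells, minus the log probabilities of its $j$ members. There are boundedly many cells and $x\log^2x$ is bounded on $(0,1]$, so each term has bounded variance. Thus $\log\psi_j$ has variance $O(m)$. By (A.1), its mean is at most $(1-\epsilon)(j-1)\log n$.

Since $R>0$, Chebyshev's inequality shows that the symmetric event
$$E=\big\{\psi_{|A|}(Y_A)\le n^{|A|-1-\epsilon/2}\text{ for all }A\subset\{1,\ldots,s\}\text{ with }|A|\ge2\big\}$$
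has $\pi(E)\to1$. Let $\tilde\pi=\pi(\cdot\mid E)$ and $\tilde\psi_j=d\tilde\pi^{(j)}/dP^{\otimes j}$. Then
$$\sup\tilde\psi_1\le1+o(1),\qquad\sup\tilde\psi_j=o(n^{j-1})\quad(2\le j\le s).\tag{A.6}$$
The variance bound gives $D(\tilde\pi\|P^{\otimes s})\le T(\pi)+o(m)$. Since $-\log M_s\ge0$, we also have $-\mathbb E_{\tilde\pi}\log M_s\le-\mathbb E_\pi\log M_s+o(m)$.

*Step 4: planting one cluster.* Let $\epsilon n\le N\le n$, and let $Y_1,\ldots,Y_N$ be i.i.d. from $P$. Write $\operatorname{av}$ for the average over subsets $A\subset\{1,\ldots,N\}$ of size $s$, and put
$$\Psi=\operatorname{av}\tilde\psi_s(Y_A).$$
This is the likelihood ratio for planting one draw from $\tilde\pi$ at a random place in the sample, and $\mathbb E\Psi=1$.

If $|A\cap A'|=j\ge1$, the covariance of $\tilde\psi_s(Y_A)$ and $\tilde\psi_s(Y_{A'})$ is
$$\int\tilde\psi_j^2\,dP^{\otimes j}-1\le\sup\tilde\psi_j-1.$$
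A fraction $O(N^{-j})$ of the pairs have this overlap. By (A.6), $\operatorname{Var}\Psi=o(1/n)$. Lemma 6(b) and Cauchy–Schwarz then give
$$\mathbb E(\Psi\log Z_N)=\mathbb E\log Z_N+o(m),$$
uniformly in $N$.

Under the prior, the cluster containing a given observation has size $s$ with probability
$$a_N=\frac{\alpha(N-1)\cdots(N-s+1)}{(\alpha+N-1)\cdots(\alpha+N-s)},$$
and $-\log a_N\le\log(n/\alpha)+O(1)$. Given that cluster, the other observations follow the Pólya urn with the same $\alpha$. Averaging over the choice of the observation,
$$Z_N\ge a_N\operatorname{av}X_A,\qquad X_A=M_s(Y_A)\,Z_{N-s}(Y_{A^c}).$$

The log-sum inequality gives
$$\Psi\log\operatorname{av}X_A\ge\Psi\log\Psi+\operatorname{av}\Big\{\tilde\psi_s(Y_A)\log\frac{X_A}{\tilde\psi_s(Y_A)}\Big\}.$$
Take expectations, using $\mathbb E(\Psi\log\Psi)\ge0$ and the independence of $Y_A$ and $Y_{A^c}$. We obtain
$$\begin{aligned}\mathbb E\log Z_{N-s}-\mathbb E\log Z_N&\le\log\frac n\alpha+D(\tilde\pi\|P^{\otimes s})-\mathbb E_{\tilde\pi}\log M_s+o(m)\\&\le s\big(\Gamma_s+C\sqrt\epsilon\,m\big)+o(m).\end{aligned}$$

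Sum this over $N=n,n-s,\ldots$, until fewer than $\epsilon n$ observations remain. By Lemma 6(a), the remaining term $-\mathbb E\log Z_N$ is at most $C\epsilon nm$. As $\epsilon$ is arbitrary, (A.5) follows.

*Step 5: conclusion.* By (A.4), (A.5), and part (c), $|n^{-1}\mathbb E\log Z_n+\Gamma|\le(\epsilon_S+o(1))m$ for every $S$. This quantity is therefore $o(m)$. Lemma 6(b) now gives (a), and substitution in (A.4) gives (b). ∎

**Proof of Theorem 3.** Conditions (A1) and (A3) are clear. For (A2), multiply the volume of the ball by the least value of the normal density on it.

*Parts (a) and (d).* Let $N_\rho$ be the centered $s$-variate normal law with unit variances and common correlation $\rho$. Then $M_s=N_r^{\otimes m}$ and $t_s(\rho)=D(N_\rho\|N_0)$.

For a feasible $\pi$ with $s\ge2$, put $\rho=\mathbb E_\pi\langle Y_1,Y_2\rangle/m$. The value of $\mathbb E_\pi\log M_s$ depends only on $\rho$. Superadditivity, convexity, and the maximum entropy property of the normal law give $T(\pi)\ge mt_s(\rho)$, with equality for $N_\rho^{\otimes m}$. By (3.2),
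$$\frac{F_s}m\to\frac1s\Big[R+\min\big\{D(N_\rho\|N_r):t_s(\rho)\le(s-1)R\big\}\Big].$$
The divergence is convex in $\rho$ and vanishes at $r$. So the minimum is at $\min\{r,\rho_s(R)\}$, and the limit is $f_s(R)$. Clearly $F_1/m\to R$. Parts (a) and (c) of Theorem 2 now give (a).

Put $\delta=I-R$. From the formula for $t_s$, we have $\rho_s(R)<r$ exactly when
$$\log\{1+(s-1)r\}<2(s-1)\delta.$$
In that case we call the constraint active. If $R\ge I$ it is never active. Then $f_s=R/s$ and $\inf_sf_s=0$, so Theorem 2(b) gives (d).

*Part (b).* Let $R<I$. Put $a=e^{2\delta}$, $f_\infty=g(a)/2$, $\lambda=1+(s-1)\rho$, and $\Lambda=1+(s-1)r$. When the constraint is active,
$$\frac{1-\rho}{1-r}=a\lambda^{-1/(s-1)},\qquad1-e^{-2R}\le\rho\le r.$$
Substitution in (3.4) gives
$$2s(f_s-f_\infty)=2R-g(a)+\frac\lambda\Lambda-1+\log\Lambda-a(s-1)\big\{1-\lambda^{-1/(s-1)}\big\}.\tag{A.7}$$
The last term equals $-a\log\lambda+O(s^{-1}\log^2s)$.

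For $R$ in a compact subset of $(0,I)$, the constraint is active for all large $s$, and (A.7) equals $-(a-1)\log s+O(1)$ uniformly. So $f_s\to f_\infty$ uniformly, and some fixed $s$ has $f_s<f_\infty-c$ on the whole subset. The infimum is therefore attained, and only finitely many sizes compete on that subset.

We next show that ties are isolated. For $s\ge2$, let $\bar f_s$ be (3.4) evaluated at $\rho=\rho_s(R)$, for all $R>0$. Since $D(N_\rho\|N_r)-t_s(\rho)$ is affine and strictly decreasing in $\rho$,
$$\bar f_s(R)=R+b_s-b'_s\,\rho_s(R)$$
for constants $b_s$ and $b'_s>0$. The function $\rho_s$ is real analytic on $(0,\infty)$ and increases from $0$ to $1$. It satisfies $\rho_s(R)\sim2\sqrt{R/s}$ as $R\to0$. Thus no $\bar f_s$ is linear. No two of them coincide either, since that would force $\rho_s\equiv\rho_{s'}$.

At every $R$, $f_s$ equals $\bar f_s$ or $R/s$. Ties among finitely many sizes are therefore zeros of finitely many nonzero analytic functions. So the points with more than one minimizer are locally finite in $(0,I)$. Between them, the minimizer is constant by continuity.

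By (A.1), $\rho_s(R)$ is nonincreasing in $s$. For small $R$ and all $s\ge2$, it follows that
$$f_s\ge\tfrac14\,g\big(\{1-\rho_2(R)\}/(1-r)\big)\ge c>R,$$
so $s(R)=1$.

Now let $\delta\to0$. A minimizer satisfies $R/s\le f_\infty\le C\delta^2$, so $s\ge c/\delta^2$. Uniformly in this range, the constraint is active and $\rho\to r$. With $x=(a-1)\log s$, (A.7) becomes
$$f_s-f_\infty=\tfrac12\{2I-x+o(1)\}\,e^{-x/(a-1)}.$$
Fix $\epsilon>0$. This is positive for $x\le2I-\epsilon$. At $s=\lfloor e^{(2I+\epsilon/2)/(a-1)}\rfloor$ it is at most $-(\epsilon/8)e^{-(2I+\epsilon/2)/(a-1)}$. For $x\ge2I+\epsilon$ it is at least $-(2I+\epsilon)e^{-(2I+\epsilon)/(a-1)}$, which is larger when $\delta$ is small.

So every minimizer has $x\to2I$, that is, $\delta\log s\to I$. In particular there are infinitely many tie points, and we take these as $R_1,R_2,\ldots$.

Away from the tie points, the other values $f_s$ exceed the minimum by a fixed positive amount. Letting first $m$ and then $S$ tend to infinity in Theorem 2(b) gives $w_{s(R)}\to1$.

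*Part (c).* Fix $x>0$, put $R=xr^2/4$, and let $r\to0$. For fixed $s$, expansion of (3.4) gives
$$4f_s/r^2\to\varphi_s=x/s+(s-1)\big(1-\sqrt{x/s}\big)_+^2.$$
For $S>x$, the last term of (3.4) and the monotonicity of $\rho_s$ give
$$\liminf_{r\to0}\ \inf_{s\ge S}4f_s/r^2\ge(1-1/S)\big(1-\sqrt{x/S}\big)^2,$$
and this tends to $1$ as $S\to\infty$. Now $\varphi_s\ge1$ for $s\le x$, while $\varphi_s<1$ for $s=\lfloor x\rfloor+1$. So a unique minimizer of $\varphi_s$ is also the unique minimizer of $f_s$ for small $r$.

Dropping the positive part in $\varphi_s$ only increases the terms with $s<x$, and so does not change the minimizers. The resulting sequence is
$$x+s-1-2\sqrt x\,\big(\sqrt s-1/\sqrt s\big).$$
Since $\sqrt s-1/\sqrt s$ is increasing and strictly concave, any prescribed integer is the unique minimizer for a suitable $x$. ∎

**Proof of Proposition 4.** Moving $(\theta,\tau)$ by at most $\epsilon$ in sup norm changes the log likelihood of every labeling by at most $C\epsilon(\|\mathbf Y\|^2+nm)$. The same bound then holds for $\log Z_n$. An $\epsilon$-net of $\Theta$ has $e^{O(m)}$ points.

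Project each $Y_i$ onto the ball of radius $K\sqrt m$. For large $K$, normal tail bounds and (2.2) show that no observation is changed, with probability tending to one. By Lemma 6(a), the projection changes $\mathbb E\log Z_n$ by $o(nm)$, uniformly over $\Theta$.

By Lemma 6(b), each projected observation can change $\log Z_n$ by at most $Cm$. By the bounded differences inequality, a deviation of $\epsilon nm$ from the mean has probability at most $2e^{-c\epsilon^2n}$. Since $n/m\to\infty$, a union bound over the net gives
$$\sup_\Theta|\log Z_n-\mathbb E\log Z_n|=o_P(nm).$$

Theorem 2(a) holds along every sequence of parameters in $\Theta$, and hence uniformly. This proves the first claim. The second follows from the Lipschitz bound and (L4), by integrating over a small ball about a near minimizer of $\Gamma$. The third follows from the first two. ∎

**Proof of Theorem 5.** In this proof, constants do not depend on $R$. Let $f_0$ be the density of $P$. Its entropy is
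$$h=\mathcal I(L;Y)+\frac m2\log(2\pi e\tau_0^2).$$
We use (3.2), and write $F=\inf_sF_s=\Gamma-h$.

*Step 1: wrong parameters have positive cost.* Let $\pi$ be feasible. Attach an atom $U$ to $(Y_1,\ldots,Y_s)\sim\pi$, using its conditional law under the model. Then $D(\pi\|M_s)$ equals the divergence between the two joint laws. Under the model, all coordinates are independent given $U$. The chain rule, superadditivity, and convexity give
$$D(\pi\|M_s)\ge s\sum_{t=1}^m\min_\omega D\Big(P_t\,\Big\|\,\sum_{j=1}^k\omega_jN(\theta_j(t),\tau^2)\Big).$$
Here $P_t$ is the law of $Y(t)$, and $\omega$ ranges over probability vectors.

A finite normal mixture determines its components (Teicher (1963)). The law $P_t$ has $k$ separated components, with weights at least $1/B$. By compactness, the $t$th summand is bounded away from zero whenever $|\tau-\tau_0|+\max_j|\theta_{(j)}(t)-\theta_j^0(t)|\ge\epsilon/2$. These errors are bounded, so if their average is at least $\epsilon$, a positive fraction of them are at least $\epsilon/2$. Hence there is $c(\epsilon)>0$ such that, for all $s$,
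$$d(\theta)+|\tau-\tau_0|\ge\epsilon\quad\Longrightarrow\quad F_s(\theta,\tau)\ge\frac1s\log\frac n\alpha+c(\epsilon)m.\tag{A.8}$$

*Step 2: near the threshold, the true parameter has quadratic cost.* Let $(L,Y)$ follow (2.3), and let $\epsilon\le1/2$. Form $L'$ by changing each label, independently with probability $\epsilon$, to a uniformly chosen different value. Let $U$ and $U'$ be the hybrids of $\theta^0$ with labels $L$ and $L'$, and put
$$\Delta=\mathbb E\,D\big(\text{law}(Y\mid L')\,\|\,N_m(U',\tau_0^2I_m)\big).$$

By (L2), given $L'$ and the true labels at the other locations, $L(t)\ne L'(t)$ has probability at most $2B\epsilon$. The same bound therefore holds given $L'$ and $Y(1),\ldots,Y(t-1)$. The corresponding conditional law of $Y(t)$ is $N(U'(t),\tau_0^2)$, contaminated with weight at most $2B\epsilon$ by normal laws with bounded means and the same variance. Its $\chi^2$ divergence from $N(U'(t),\tau_0^2)$ is at most $C\epsilon^2$, and so is its Kullback–Leibler divergence. By the chain rule, $\Delta\le C\epsilon^2m$.

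Since the errors are independent of $(L,L')$, (L1) gives, for all small $\epsilon$,
$$\mathcal I(L';Y)=\mathcal I(L;Y)-\frac{\mathbb E\|U-U'\|^2}{2\tau_0^2}+\Delta\le\mathcal I(L;Y)-c\epsilon m.$$
In particular, $I>0$.

Draw $s$ curves independently from $\text{law}(Y\mid L')$, with a common $L'$, and let $\pi$ be their joint law. Then
$$T(\pi)=s\,\mathcal I(L';Y)-\mathcal I(L';Y_1,\ldots,Y_s)\le(s-1)\,\mathcal I(L';Y).$$
At the true parameter, data processing gives
$$D(\pi\|M_s)\le D(\text{law}(L')\|\mathbf q)+s\Delta\le m\log B+s\Delta.$$
If $c\epsilon>I-R$, then $\pi$ is feasible for large $m$ and every $s$. Letting $s\to\infty$, and then choosing $\epsilon$, we obtain
$$F(\theta^0,\tau_0)\le\big\{C(I-R)_+^2+o(1)\big\}m\qquad\text{for }R>I-\delta_*.\tag{A.9}$$
Part (a) follows from (A.8), (A.9), and Proposition 4.

*Step 3: just below the threshold, there are few clusters.* Let $\delta=I-R>0$ be small, so that $R\ge I/2$. By Chebyshev's inequality and Lemma 6(a), $\sum_i\log f_0(Y_i)=-nh+o_P(nm)$. By Proposition 4 and (A.9), the integrated marginal likelihood is at least
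$$\exp\{-(C\delta^2+o_P(1))nm\}\prod_if_0(Y_i).$$

Under the prior, $\mathbb E\,n^{|\mathcal P|}=(\alpha n)_n/(\alpha)_n=e^{O(n)}$. So the event $|\mathcal P|>\kappa n$ has prior probability at most $\exp\{-(\kappa R-o(1))nm\}$. The contribution of this event to the integrated marginal likelihood, divided by $\prod_if_0(Y_i)$, has expectation equal to that prior probability. Markov's inequality shows that, a posteriori, $|\mathcal P|\le\kappa n$ with $\kappa=C'\delta^2$, for a large constant $C'$.

*Step 4: few clusters force large residuals.* This is the sphere-covering argument of rate–distortion theory. Write $\mathbf U=(U_1,\ldots,U_n)$ for the fitted hybrids, and put $\hat\sigma^2=\|\mathbf Y-\mathbf U\|^2/(nm)$.

With $\theta$ on an $\epsilon$-net and at most $\kappa n$ distinct label vectors, there are at most $e^{O(m)}k^{\kappa nm}n^n$ possible arrays $\mathbf U$. A ball of radius $\sigma\sqrt{nm}$ in $\mathbb R^{nm}$ has volume at most $(2\pi e\sigma^2)^{nm/2}$. With probability tending to one, $\mathbf Y$ lies where its density is at most $e^{-nh+\epsilon nm}$. So the probability that one of these arrays has $\hat\sigma\le\sigma$ is at most
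$$o(1)+\exp\Big[nm\Big\{R+\kappa\log k+\log\frac\sigma{\tau_0}-I+\epsilon+o(1)\Big\}\Big].$$
Moving $\theta$ to the net changes $\hat\sigma$ by at most $\epsilon$. Take $\epsilon=\delta^2$ and use Step 3. A posteriori,
$$\hat\sigma\ge\tau_0e^{\delta-C\delta^2}.\tag{A.10}$$

*Step 5: proof of (b).* Given the labels, the posterior of $(\theta,\tau)$ is its prior reweighted by
$$\exp\big[-nm\{\log\tau+\hat\sigma^2/(2\tau^2)\}\big].$$
On the event $\|\mathbf Y\|^2\le Cnm$, whose probability tends to one, the expression in braces is Lipschitz on $\Theta$, uniformly over the labels. By (L4), it is a posteriori within $o(1)$ of its minimum over $\Theta$ for the given labels.

Varying $\tau$ alone shows that $\tau\ge\min(\hat\sigma,B)-o(1)$. Since $\tau_0<B$, (A.10) gives the stated bound on $\tau$, after increasing $C$ and decreasing $\delta_*$.

Now let $k=2$. Write $\mathbf U=\mathbf W+\mathbf V$, where every row of $\mathbf W$ is the midline $(\theta_1+\theta_2)/2$. The entries of $\mathbf V$ are $\pm\{\theta_1(t)-\theta_2(t)\}/2$, so $\|\mathbf V\|$ does not depend on the labels.

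Shrinking the curves toward their midline keeps the parameter in $\Theta$, and replaces $\mathbf U$ by $\mathbf U-x\mathbf V$ with $0\le x\le1$. Near optimality of $\theta$ gives
$$2x\langle\mathbf Y-\mathbf U,\mathbf V\rangle+x^2\|\mathbf V\|^2\ge-o(nm)$$
for all such $x$. Hence $\langle\mathbf Y-\mathbf U,\mathbf V\rangle\ge-o(nm)$, and so
$$\hat\sigma^2\le\frac{\|\mathbf Y-\mathbf W\|^2-\|\mathbf V\|^2}{nm}+o(1).$$

The fraction depends on $\theta$ only through its ordered values. At $\theta^0$ it equals $\tau_0^2+o_P(1)$. By Cauchy–Schwarz, it differs from that value by at most $C\sqrt{d(\theta)}$. Comparison with (A.10) gives $d(\theta)\ge c\delta^2$.

*Step 6: proof of (c).* We show that, for small $R$, clusters of two or more curves are costly at every parameter value. Let $\pi$ be feasible with $s\ge2$, and let $\nu_t$ be the law of $Y_1(t)-Y_2(t)$ under $\pi$. Under $M_s$, the differences $Y_{2i-1}(t)-Y_{2i}(t)$ are i.i.d. $N(0,2\tau^2)$. Therefore
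$$D(\pi\|M_s)\ge\lfloor s/2\rfloor\sum_{t=1}^mD\big(\nu_t\|N(0,2\tau^2)\big).\tag{A.11}$$

Let $\nu_t^0$ be the law of the difference of two independent draws from $P_t$. It is a finite normal mixture with more than one distinct component, so it is not normal. By compactness, its bounded Lipschitz distance from $N(0,2\tau^2)$ is at least $2c_0>0$, uniformly in $t$ and $\tau$.

By (A.1), $\mathcal I(Y_1;Y_2)\le\log n$. Pass $Y_1$ and $Y_2$ independently through the coupling in (A3), to obtain $Y_1^\circ$ and $Y_2^\circ$ with law $P^\circ$. Data processing and superadditivity over the patches give
$$\sum_{t=1}^m\mathcal I\big(Y_1^\circ(t);Y_2^\circ(t)\big)\le b\log n.$$
By Pinsker's inequality, the average over $t$ of the bounded Lipschitz distance between $\nu_t$ and $\nu_t^0$ is at most $2\sqrt\epsilon+\sqrt{2bR}+o(1)$. Choose first $\epsilon$ and then $R_*$ so that this is below $c_0$ for $R<R_*$ and large $m$.

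The average distance between $\nu_t$ and $N(0,2\tau^2)$ is then at least $c_0$. Pinsker's inequality and (A.11) give $F_s\ge c_0^2m/6$ for all $s\ge2$, throughout $\Theta$. Decrease $R_*$ so that $R_*<c_0^2/6$.

Since $\mathbf q=\mathbf p_0$, we have $M_1=P$ at the true parameter, and so $F(\theta^0,\tau_0)\le(R+o(1))m$. On the other hand, by (A.8) with $s=1$, every parameter with $d(\theta)+|\tau-\tau_0|\ge\epsilon$ has
$$F(\theta,\tau)\ge\big[\min\{R+c(\epsilon),\,c_0^2/6\}-o(1)\big]m.$$
The minimum exceeds $R$, so Proposition 4 gives consistency. ∎
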